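# Certified Lossless Decoding via Audited Sparse Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Certified sparse attention bounds the error of each attention call, but not the change in what the model generates. We give a sparse decoder whose entire output of $T$ tokens is within total variation $\delta$ of the dense model's, on every prompt. It reads $O(\Gamma^4\log(\Gamma HT/\delta))$ entries of the prompt's KV cache per call, amortized, where $H$ is the number of calls per token. The condition number $\Gamma$ is the norm of the network's Jacobian on the generated text, times the local curvature of a single gate. The bound has no other dependence on the prompt length or the depth, and the decoder does not need to know $\Gamma$. It computes attention coarsely, certifies the result by a Newton–Kantorovich test, and removes the remaining error by a branching process that costs less than one extra call per token. The bound is optimal up to a constant for $e^{-T}\le\delta\le1/(\Gamma HT)$, including the fourth power. By contrast, reproducing the dense token under the same Gumbel noise takes $\Omega(1/\delta)$ reads even at constant $\Gamma$. With polylogarithmic overhead, the decoder also runs on exact inner-product indexes whose perturbations are drawn once.

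## 1 Introduction

A long prompt is paid for again at every decoding step, because each head goes back over its whole KV cache. Sampling removes most of these reads. Li (2026) perturbs the attention scores so that retrieval returns a weighted sample, shows that $O(\varepsilon^{-2}\log(1/\delta))$ values give one call an error of $\varepsilon$, and certifies the error at run time.

Li stresses that such a certificate does not cover the model's outputs. Errors pass through nonlinear layers and are written into the keys and values of generated tokens, where later steps reuse them. The direct remedy is to shrink $\varepsilon$. Keeping $T$ tokens within total variation $\delta$ by Pinsker's inequality requires logit errors of order $\delta/\sqrt T$, and hence on the order of $T/\delta^2$ reads per call, even in a perfectly conditioned network. Speculative decoding is lossless, but it verifies its drafts against the full cache.

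We ask how much of the prompt a decoder must read to generate from the dense model's distribution. The difference $\Delta$ between the dense and the sparse activations solves an equation $\Delta=\hat JR(\Delta)$. Here $\hat J$ is an estimated Jacobian that needs no reads beyond those of the sparse pass, and $R$ is a small power series whose terms can be sampled. Sampling an entry of $\hat J$, then a term of $R$, and recursing gives a bounded and almost unbiased estimate of any coordinate of $\Delta$. We call this an *audit*. A rejection step turns audits of the logits into a sample from the dense distribution. Each jump through $\hat J$ crosses any number of layers, so the cost does not multiply from layer to layer.

The resulting decoder is correct on every prompt, and its reads adapt to the conditioning of the text it generates (Theorem 1). A matching lower bound determines the worst-case cost of lossless decoding at condition number $\Gamma$ (Theorem 2). Making the logits accurate cannot achieve this cost (Theorem 3). Perturbations fixed in advance suffice in closed-loop generation, so the linear scan can be replaced by exact inner-product search (Theorem 4). These are complexity results, and we report no experiments (Section 6).

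## 2 Related Work

**Sparse attention for decoding.** MagicPIG (Chen et al., 2025), vAttention (Desai et al., 2026), SANTA (Lee et al., 2026) and Li (2026) estimate attention from samples. Zharkov et al. (2026) obtain $O(\varepsilon^{-2})$ retrieved keys from black-box maximum inner product search (MIPS), improving on Mussmann et al. (2017). These guarantees concern one call. As Wang and Li (2026) observe, unbiased attention does not give unbiased logits. Speculative decoding (Leviathan et al., 2023), including versions with sparse drafts (Sun et al., 2024), preserves the output distribution by running the dense model on each block of drafts.

**Sampling and estimation.** Bernoulli factories turn noisy observations into exact samples, and do so quickly for analytic functions (Keane and O'Brien, 1994; Nacu and Peres, 2005). Our rejection step is the known Poisson-product construction (Beskos et al., 2006; Dughmi et al., 2017), in the form that Chen et al. (2026) use for high-accuracy diffusion sampling. Branching representations of nonlinear equations are also classical (McKean, 1975). Composing such estimators layer by layer multiplies their costs, and the bounds for repeatedly nested expectations grow exponentially with the depth (Syed and Wang, 2023). Our contribution is an estimator whose cost is polynomial in the actual Jacobian norm, with the optimal exponent.

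**Theory.** Our certificate follows Smale's (1986) one-point test for Newton's method. Theorem 4 combines exponential clocks (Cohen, 1997) with the reduction from sampling to approximate counting (Jerrum et al., 1986). Under SETH, attention has no nontrivial worst-case approximation in truly sublinear time, even after polynomial preprocessing (Haverbeck et al., 2026). We therefore count reads and index queries.

## 3 Problem Setup

**Generation.** The cache of the prompt positions $1,\dots,n$ has been computed exactly. We call positions $n+1,\dots,n+T$ *live*. Position $n+t$ receives the token $y_{t-1}$, with $y_0$ given, and $y_t$ is sampled from the softmax of its logits. A decoder is *$\delta$-lossless* if, for every prompt, the law of its output $Y=(y_1,\dots,y_T)$ is within total variation $\delta$ of this law.

**Gates.** For fixed tokens, the computation at the live positions is a circuit of scalar gates $x_u=f_u(x)$. We order the gates position by position, so that $f_u$ depends only on earlier gates. The weights and the prompt's cache are constants. The norm $\|\cdot\|$ is the maximum norm on vectors and the maximum absolute row sum on matrices.

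An *ordinary* gate is a known function of gates at its own position, such as a linear combination, a product, an activation or a routing decision. Each position also makes $H$ *calls*, one for each layer and query head. A call has a query $q$, keys $k_i$ and values $v_i$ in $\mathbb R^d$, computed from the layer below. Its $d$ *attention gates* are
$$o_j=\sum_i a_iv_{ij},\qquad a_i\propto\exp(\langle q,k_i\rangle+b_i),$$
where the fixed $b_i\in[-\infty,\infty)$ express masks and position biases.

A *run* evaluates the circuit with the attention outputs replaced by arbitrary numbers in $[-1,1]$. We assume that in every run $\|v_i\|\le1$ and $\|q\|_1,\|k_i\|_1\le B$, where $B\ge1$. Normalization layers guarantee this after rescaling the values. In particular, the dense evaluation is a run.

**Condition number.** Put $K_0=10Bd$. The *curvature* $K(x)$ of a run is the least $K\ge K_0$ such that every ordinary gate satisfies
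$$f_u(x+\Delta)=\sum_{r\ge0}f_{u,r}(\Delta)\qquad\text{for }\|\Delta\|<1/K.\tag{1}$$
Here $f_{u,r}$ must be a homogeneous polynomial of degree $r$ whose coefficients, for $r\ge2$, have absolute sum at most $K^r$. If no such $K$ exists, then $K(x)=\infty$. Linear gates and products impose no constraint. For SiLU, GELU and the inverse square root in RMSNorm, Cauchy's estimate gives a finite $K$. A ReLU or a router contributes the inverse of its distance to a breakpoint.

Let $A(x)$ be the strictly lower triangular matrix of derivatives $\partial f_u/\partial x_w$, attention gates included. At the dense run $x$ for the tokens $y$, define
$$J=(\mathrm{Id}-A(x))^{-1},\qquad\kappa=\|J\|,\qquad\Gamma(y)=\kappa\,K(x),$$
with $\Gamma(y)=\infty$ if $K(x)=\infty$. The entry $J_{uw}$ is the derivative of activation $u$ with respect to an error injected at $w$, as computed by backpropagation. So $\kappa$ retains cancellations between layers. For example, $L$ layers that alternate a shear and its inverse have $\kappa=O(L)$, although the product of their norms is exponential in $L$. Since $J$ is triangular, $\Gamma$ cannot decrease when tokens are appended.

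**Access.** A *draw* for a call returns a fresh index $I\sim a$ together with $k_I$ and $v_I$. It is the top result of retrieval with Gumbel-perturbed scores, and Theorem 4 implements it without fresh perturbations. We charge one *read* for each draw and for each other access to a prompt entry. The live positions are held in working memory. Arithmetic is exact, and the decoder can evaluate $K(x)$ and the Taylor coefficients of ordinary gates.

## 4 Method

The decoder keeps a level $G\in\{1,2,4,\dots\}$, initially 1, which sets
$$\varepsilon=\frac1{32G^2},\qquad p=\frac{\delta}{4HTG^5},\qquad m=\Big\lceil8\varepsilon^{-2}\ln\frac{8d^2}p\Big\rceil .$$

### 4.1 Sampled calls

For two independent draws $I,I'$, let $\theta$ be the vector with the following coordinates, for $j,c\le d$:
$$\theta^{(0)}_j=v_{Ij},\quad\theta^{(1)}_{jc}=\frac{(v_{Ij}-v_{I'j})k_{Ic}}{2B},\quad\theta^{(2)}=\mathbf 1_{I>n},\quad\theta^{(3)}_j=\mathbf 1_{I>n}v_{I'j}.$$
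There are at most $4d^2$ coordinates, all in $[-1,1]$. A *sampled call* averages $\theta$ over $m$ independent pairs. It is *accurate* if the average is within $\varepsilon/2$ of $\theta^*=\mathbb E\theta$. By Hoeffding's inequality, this fails with probability at most $p$.

The vector $\theta^*$ determines both the output of the call and its derivative. Let $a'$ be the attention distribution conditioned on the live positions, or zero if all of them are masked. Define the linear form
$$\ell_j(\theta)\Delta=2B\sum_c\theta^{(1)}_{jc}\Delta q_c+\sum_{i>n}a_i'\Big[\theta^{(2)}\Delta v_{ij}+\big(\theta^{(2)}v_{ij}-\theta^{(3)}_j\big)\langle q,\Delta k_i\rangle\Big],$$
which needs no further access to the prompt. For the gate $u=o_j$, Appendix A.1 shows that
$$f_u(x)=\theta^{*(0)}_j,\qquad f_{u,1}=\ell_j(\theta^*),\qquad\|\ell_j(\theta)\|_1\le K_0\|\theta\|\ \text{ for all }\theta.\tag{2}$$

### 4.2 The certificate

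At each step, the decoder evaluates the new position with sampled calls. It stores each average $\hat\theta$ and uses $\hat\theta^{(0)}$ as the attention output. This extends a run $\hat x$. Let $\hat A$ have the rows of $A(\hat x)$ at ordinary gates and the rows $\ell_j(\hat\theta)$ at attention gates. Put
$$\hat J=(\mathrm{Id}-\hat A)^{-1},\qquad\hat\kappa=\|\hat J\|,\qquad\hat K=K(\hat x),\qquad\beta=\frac1{8\hat\kappa\hat K^2}.$$
The run is *certified* if $\hat K<\infty$ and $\hat\kappa\hat K\le G$. Otherwise the decoder doubles $G$, re-evaluates the live positions on the tokens already emitted, and tests again. On reaching a level with $2m>n$, it recomputes the live positions densely and stays dense.

### 4.3 The audit

For a certified run, $\mathrm{Audit}(u)$ estimates $x_u-\hat x_u$. Let $\pi_0=1/4$, $\pi_1=1/16$, and $\pi_r=8^{1-r}$ for $r\ge2$. These sum to less than 1.

1. Choose a gate $w$ with probability $|\hat J_{uw}|/\hat\kappa$ and, independently, a degree $r$ with probability $\pi_r$. If either choice falls in the leftover probability, return 0.
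2. If $r\le1$ and $w$ is ordinary, return 0.
3. If $r\le1$ and $w=o_j$, make a fresh sampled call $\theta'$ at the stored inputs of $w$. Clip each coordinate of $\theta'-\hat\theta$ to $[-\varepsilon,\varepsilon]$ to obtain $\eta$. For $r=0$, put $c=\eta^{(0)}_j$. For $r=1$, sample a term $c\Delta_{u_1}$ with mean $\ell_j(\eta)\Delta$ and $|c|\le\hat K\varepsilon$.
4. If $r\ge2$, sample a monomial $c\Delta_{u_1}\cdots\Delta_{u_r}$ with mean $f_{w,r}(\Delta)$ and $|c|\le\hat K^r$, where the expansion is at $\hat x$ (Lemma 1).
5. Using independent recursive invocations, return
$$\operatorname{sign}(\hat J_{uw})\,\frac{\hat\kappa c}{\pi_r}\prod_{i=1}^r\mathrm{Audit}(u_i).$$

The recursion terminates because $u_i<w\le u$.

### 4.4 Choosing the token

The decoder proposes $y$ from the softmax of the stored logits. It draws $M\sim\mathrm{Poisson}(2\beta)$ and makes $M$ independent audits $W_1,\dots,W_M$ of the logit of $y$. It accepts with probability $\prod_{i=1}^M(\beta+W_i)/(2\beta)$, and otherwise proposes again. Audits leave the stored run unchanged, so the keys and values of generated tokens remain coarse.

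## 5 Theory

Proofs are in Appendix A.

**Theorem 1 (Lossless decoding).** *For every model of Section 3 and every $\delta\in(0,1)$, the decoder is $\delta$-lossless. On every prompt, its expected number of reads is*
$$O\Big(HT\cdot\mathbb E\min\Big\{n,\ \Gamma(Y)^4\log\frac{\Gamma(Y)HT}\delta\Big\}\Big),$$
*where $Y$ is its output. In expectation, the audits use fewer than $0.01$ sampled calls and $0.01$ further draws per token.*

Correctness needs no promise about $\Gamma$, because an ill-conditioned generation only raises the level. The theorem rests on three lemmas.

**Lemma 1 (Sampling the Taylor series).** *At any run, an attention gate has an expansion (1) for $\|\Delta\|\le1/K_0$, and its degree-$r$ coefficients have absolute sum at most $K_0^r$ for all $r\ge1$. From $r+1$ draws one can sample a monomial $c\Delta_{u_1}\cdots\Delta_{u_r}$ with mean $f_{u,r}(\Delta)$ and $|c|\le K_0^r$. For an ordinary gate and $r\ge2$, such a monomial with $|c|\le K(x)^r$ needs no draws.*

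**Lemma 2 (The audit recovers the dense run).** *For a certified run, $|\mathrm{Audit}(u)|\le\beta$ always. One audit uses in expectation less than one sampled call and less than one further draw. If all stored calls are accurate, then*
$$\big|\hat x_u+\mathbb E\,\mathrm{Audit}(u)-x_u\big|\le Gp\qquad\text{for every gate }u,$$
*where $x$ is the dense run on the same tokens.*

**Lemma 3 (The certificate is reached in time).** *If all stored calls are accurate and $G$ is at least four times the condition number of the current prefix, then the run is certified.*

Our lower bounds use the access model of Li's Theorem 3. The decoder knows the model and all prompt keys, has unlimited time and memory, and learns anything else about the prompt by reading values. Such a decoder can simulate draws.

**Theorem 2 (Lower bound).** *Let $\Gamma\ge160$, let $T\ge1300$ be even, let $H\ge2\lceil\log_2T\rceil$, and let $0\le\delta\le1/24$. There are a prompt length and a model with analytic gates, $d=1$ and at most $H$ calls per position, with the following property. Every $\delta$-lossless decoder makes*
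$$\Omega\big(HT\,\Gamma^4\min\{T,\log(1/\delta)\}\big)$$
*expected reads on some prompt whose continuations all have condition number at most $\Gamma$.*

For $e^{-T}\le\delta\le1/(\Gamma HT)$ and long prompts, the worst-case cost per call is therefore $\Theta(\Gamma^4\log(1/\delta))$. First-order error propagation suggests $\Gamma^2$. The true exponent is 4 because the linearization can break down under attention errors of order $\Gamma^{-2}$, and a decoder that is correct on all prompts must rule those out.

**Theorem 3 (Accurate logits cost more).** *Let $0<\delta\le1/60$, $n\ge\delta^{-2}$ and $T=1$. Let one head average $n$ prompt values in $\{\pm1\}$, with mean $\mu$. Each of the following tasks takes at least $1/(1200\delta)$ expected reads on some prompt.*

*(i) For the logits $(\mu,0)$, which have $\Gamma=O(1)$: given the Gumbel noise, return the dense model's token with probability at least $1-\delta$ on every prompt. The probability includes the noise.*

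*(ii) For the logits $(\max(\mu,0),0)$: be $\delta$-lossless.*

A method whose computed token probabilities have expected error at most $\delta$ solves task (i). Theorem 1 thus improves the dependence on $\delta$ exponentially over every such method. Part (ii) shows that the distance to a breakpoint cannot simply be dropped from the curvature.

**Theorem 4 (Fixed perturbations).** *Suppose that $n\ge2$ and that the prompt positions carry no masks or biases. Put $\mathcal L=\log(nHT/\delta)$. Extend each prompt key by one random coordinate, drawn once. There are exact MIPS indexes on these vectors, with $O(n\log n)$ entries in total per KV head, such that each draw can be replaced by $O(\mathcal L\log n)$ queries returning $O(\mathcal L\log^2n)$ entries each. The resulting execution can be coupled to agree with that of Theorem 1 with probability at least $1-\delta$.*

Computing $\hat J$ takes time polynomial in $T$ and the model size. A more pessimistic condition number avoids this cost. For a run $x$, define $s_u=1+\sum_w|A_{uw}(x)|s_w$ at ordinary gates. At attention gates, define $s_u=1+K_0\max_ws_w$, with the maximum over their input gates. Let $\Gamma_+$ be a known upper bound on $K(x)\max_us_u$ over all tokens and runs.

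**Proposition 1 (A local decoder).** *For any $n\ge0$, there is a $\delta$-lossless decoder that makes $O(H\Gamma_+^4\log(\Gamma_+HT/\delta))$ expected draws per token. It never forms a Jacobian, and it touches earlier positions, live ones included, only at drawn indices.*

## 6 Limitations and Discussion

**Size of the bound.** We have not measured $\Gamma$ on trained models. It is a maximum-norm quantity and our constants are large, so we expect the decoder as stated to fall back to dense attention at present context lengths. Theorem 2 shows that a better general bound needs a finer parameter than $\Gamma$.

**Computation.** Theorem 1 counts reads and treats the generated tokens as working memory. Proposition 1 removes this restriction, but $\Gamma_+$ can be exponential in the depth. Achieving both locality and a cost polynomial in $\Gamma$ remains open.

**Scope.** The lower bounds do not cover indexes that store precomputed summaries of the values. Theorem 2 uses position-dependent masks and concerns the worst instance with a given $\Gamma$. We treat softmax sampling at any positive temperature in exact arithmetic, and do not analyze top-$p$ truncation or rounding.

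## 7 Conclusion

A decoder can match the dense model's output distribution without computing its logits accurately. Once the attention error is of order $\Gamma^{-2}$, occasional audits correct the rest, and further accuracy costs only a logarithmic factor. This extends certification from single calls to whole generations, with the optimal number of reads.

## A Proofs

At a run with curvature $K$, write $N_u=\sum_{r\ge2}f_{u,r}$. If $\|\Delta\|,\|\Delta'\|\le\rho\le1/(8K)$, the coefficient bounds in (1) and Lemma 1 give
$$|N_u(\Delta)|\le2K^2\rho^2,\qquad|N_u(\Delta)-N_u(\Delta')|\le3K^2\rho\,\|\Delta-\Delta'\|,\tag{3}$$
since $\sum_{r\ge2}8^{2-r}<2$ and $\sum_{r\ge2}r8^{2-r}<3$.

### A.1 Proof of Lemma 1 and of (2)

Consider an explicit polynomial whose coefficients have absolute sum $C$. Choose a monomial with probability proportional to its absolute coefficient, and replace that coefficient by $C$ times its sign. The mean is the polynomial. This handles ordinary gates and step 3 of the audit.

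Now let $u=o_j$. A perturbation $\Delta$ changes the $i$th score by
$$\xi_i=\langle\Delta q,k_i\rangle+\langle q,\Delta k_i\rangle+\langle\Delta q,\Delta k_i\rangle,$$
where $\Delta k_i=\Delta v_i=0$ for $i\le n$. Put $\zeta_i=e^{\xi_i}-1$.

Say that $\sum_rC_r\alpha^r$ *majorizes* a power series in $\Delta$ if, for every $r$, the degree-$r$ coefficients of the series have absolute sum at most $C_r$. Majorants respect sums, products and averages. The series $\zeta_i$ is majorized by $\omega(\alpha)=\exp(2B\alpha+d\alpha^2)-1$, and $\omega(1/K_0)\le e^{0.21}-1<1/4$. So for $\|\Delta\|\le1/K_0$ and independent draws $I_0,I_1,\dots$,
$$f_u(x+\Delta)=\frac{\mathbb E[(1+\zeta_I)(v_{Ij}+\Delta v_{Ij})]}{1+\mathbb E\zeta_I}
=\mathbb E\Big[(1+\zeta_{I_0})(v_{I_0j}+\Delta v_{I_0j})\sum_{l\ge0}(-1)^l\zeta_{I_1}\cdots\zeta_{I_l}\Big].$$

The last bracket is majorized by $(1+\omega)(1+\alpha)/(1-\omega)$. This equals 1 at $\alpha=0$ and is less than 2 at $\alpha=1/K_0$. Hence the bracket's degree-$r$ coefficients have absolute sum at most $K_0^r$ for $r\ge1$. Since $\zeta_i$ has no constant term, the degree-$r$ part involves only $I_0,\dots,I_r$. Draw these indices and sample a monomial of that part.

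For (2), the value of the gate is $\mathbb Ev_{Ij}$, and the part of degree one is
$$\mathbb E\big[\Delta v_{Ij}+(\langle\Delta q,k_I\rangle+\langle q,\Delta k_I\rangle)(v_{Ij}-v_{I'j})\big].$$
This equals $\ell_j(\theta^*)\Delta$, because $a_i=\theta^{*(2)}a'_i$ for $i>n$ and $\theta_j^{*(3)}=\theta^{*(2)}\mathbb Ev_{I'j}$. Finally, $\|\ell_j(\theta)\|_1\le(2Bd+1+2B)\|\theta\|\le K_0\|\theta\|$. ∎

### A.2 Proof of Lemma 2

All expansions are at $\hat x$. The certificate, together with $\hat\kappa\ge1$ and $\hat K\ge10$, gives
$$\hat\kappa\varepsilon\le\beta/4,\qquad\hat K\beta\le1/80,\qquad\hat\kappa\hat K^2\beta=1/8.\tag{4}$$

*Boundedness.* We use induction on $u$. By (4), the returned value has magnitude at most:

- $4\hat\kappa\varepsilon\le\beta$ for $r=0$;
- $16\hat\kappa\hat K\varepsilon\beta\le\beta$ for $r=1$;
- $8^{r-1}\hat\kappa(\hat K\beta)^r=\beta(8\hat K\beta)^{r-2}\le\beta$ for $r\ge2$.

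*Cost.* Each invocation starts at most $\sum_rr\pi_r=1/16+15/49<1/2$ others in expectation. An audit therefore has at most two invocations in expectation. Each makes a sampled call with probability at most $5/16$, and makes at most $\sum_{r\ge2}(r+1)\pi_r=22/49$ further draws in expectation.

*The equation for the true error.* Assume that the stored calls are accurate, and put $\eta^*=\theta^*-\hat\theta$ for each call. Then $\|\eta^*\|\le\varepsilon/2$. Define $R_w=N_w$ at ordinary gates, and
$$R_w(\Delta)=\eta^{*(0)}_j+\ell_j(\eta^*)\Delta+N_w(\Delta)\qquad\text{at }w=o_j.$$
We claim that $\Delta^*=x-\hat x$ satisfies $\|\Delta^*\|\le\beta$ and $\Delta^*=\hat JR(\Delta^*)$.

Suppose that $|\Delta^*_w|\le\beta$ for all $w<u$. Then the expansion of $f_w$ applies at $x$ for every $w\le u$. With (2), it gives $\Delta^*_w=(\hat A\Delta^*)_w+R_w(\Delta^*)$. Since $\hat J$ is lower triangular, $\Delta_u^*=\sum_{w\le u}\hat J_{uw}R_w(\Delta^*)$. By (3) and (4),
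$$|\Delta^*_u|\le\hat\kappa(\varepsilon+\hat K\varepsilon\beta+2\hat K^2\beta^2)\le\beta,$$
which completes the induction.

*The equation for the mean of the audit.* Let $\bar\Delta_u=\mathbb E\,\mathrm{Audit}(u)$. For each call, let $\bar\eta$ be the mean of the clipped vector $\eta$. Define $\bar R$ like $R$, with $\bar\eta$ in place of $\eta^*$. Given the sampled monomial, the recursive invocations are independent, so the mean of their product is the product of their means. Summing over $w$ and $r$ gives $\bar\Delta=\hat J\bar R(\bar\Delta)$.

*Comparison.* If the fresh call is accurate, nothing is clipped. Otherwise clipping moves each coordinate by at most 2. Hence $\|\bar\eta-\eta^*\|\le2p$, and $\|\bar R(\bar\Delta)-R(\bar\Delta)\|\le2p(1+\hat K\beta)\le3p$. Let $D=\|\bar\Delta-\Delta^*\|$. Subtracting the two equations and using (3) and (4),
$$D\le3\hat\kappa p+\hat\kappa(\hat K\varepsilon+3\hat K^2\beta)D\le3\hat\kappa p+D/2.$$
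Thus $D\le6\hat\kappa p\le Gp$, because $\hat\kappa\le G/10$. ∎

### A.3 Proof of Lemma 3

Here all expansions are at the dense run $x$, with parameters $\kappa$ and $K$. The hypothesis gives $\varepsilon\le1/(512\kappa^2K^2)$. Put $\rho=\kappa\varepsilon$, so that $K\rho\le1/512$.

*The stored run is close.* Accuracy gives $\hat x_w=f_w(\hat x)+e_w$ with $|e_w|\le\varepsilon/2$. Let $\Delta=\hat x-x$. If $|\Delta_w|\le\rho$ for all $w<u$, then as above $\Delta_u=\sum_{w\le u}J_{uw}(e_w+N_w(\Delta))$. Hence
$$|\Delta_u|\le\kappa(\varepsilon/2+2K^2\rho^2)\le\rho.$$
By induction, $\|\Delta\|\le\rho$.

*Curvature.* Re-expand each gate at $\hat x$. The new series represents the gate within distance $1/(2K)$. For $r\ge2$, its degree-$r$ coefficients have absolute sum at most
$$\sum_{l\ge r}\binom lrK^l\rho^{l-r}=\frac{K^r}{(1-K\rho)^{r+1}}\le(2K)^r.$$
So $\hat K\le2K$.

*Jacobian.* The same re-expansion changes the linear coefficients by at most $\sum_{l\ge2}lK^l\rho^{l-1}\le3K^2\rho$ in absolute sum. With (2),
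$$\|\hat A-A(x)\|\le3K^2\kappa\varepsilon+K\varepsilon/2\le1/(2\kappa).$$
The identity $\hat J=J+J(\hat A-A(x))\hat J$ now gives $\hat\kappa\le\kappa+\hat\kappa/2$. Therefore $\hat\kappa\hat K\le4\kappa K\le G$. ∎

### A.4 Proof of Theorem 1

*One token.* Condition on a certified run with logits $\hat z$, and let $\bar W_y$ be the mean of an audit of the logit of $y$. By Lemma 2, every factor in the acceptance probability lies in $[0,1]$. By the Poisson generating function, $y$ is accepted with probability
$$\exp\Big(2\beta\Big(\frac{\beta+\bar W_y}{2\beta}-1\Big)\Big)=e^{\bar W_y-\beta}\ge e^{-2\beta}.$$
So the emitted token has law $\mathrm{softmax}(\hat z+\bar W)$. If the stored calls are accurate, these logits are within $Gp$ of the dense ones. Every token then has at least $e^{-2Gp}$ times its dense probability, so the total variation is at most $2Gp\le\delta/(2T)$.

By Wald's identity, the expected number of audits is at most $2\beta e^{2\beta}<0.01$, since $\beta\le1/800$. Lemma 2 bounds their cost.

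*The whole generation.* At most $HT$ calls are stored at each level. Given the past, each is inaccurate with probability at most $p$. So level $G$ stores an inaccurate call with probability at most $\delta/(4G^5)$, and the sum over all levels is less than $\delta/2$.

Couple the decoder with the dense model maximally at each step while their tokens agree. Unless an inaccurate call has been stored, they separate with conditional probability at most $\delta/(2T)$ per step. After a fallback they do not separate. The outputs therefore differ with probability at most $\delta$.

*Reads.* Write $m_G$ for the sample size at level $G$. Each level entered accounts for $O(HT\min\{n,m_G\})$ reads in expectation, including its audits or the fallback. The $m_G$ grow geometrically, and at most one level with $2m_G>n$ is entered. Since $d\le\Gamma(Y)$, the levels with $G<8\Gamma(Y)$ together satisfy the stated bound.

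A level $G\ge8\Gamma(Y)$ is entered only if the test failed at level $G/2$. By Lemma 3 and the monotonicity of $\Gamma$, this requires an inaccurate call at level $G/2$, which has probability $O(G^{-5})$. Since $m_G=O(G^4\log(2dGHT/\delta))$, these levels contribute
$$O\Big(HT\sum_GG^{-5}\min\{n,m_G\}\Big)=O(HT\min\{n,m_1\}),$$
which is also within the bound. ∎

### A.5 Proof of Theorem 2

*Instances.* Put $\lambda=\Gamma/20\ge8$, $S=T/2$, $h=\lfloor H/2\rfloor$ and $\varphi(x)=1-e^{-x^2}$. Then $0\le\varphi<1$, $\varphi(0)=\varphi'(0)=0$ and $\varphi(x)\ge\min(x^2,1)/2$. All queries and keys are zero, so we may take $B=1$ and $K_0=10$.

The prompt has one token of value 0, followed by $hS$ blocks of $N$ tokens with values $\pm1$. The first layer has $h$ heads. At position $n+s$ with $s\le S$, head $g$ sees only block $(g,s)$ and outputs its mean $\mu_{gs}$. Every other first-layer call, including those in the prompt, sees only the first token.

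Each first-layer output $\mu$ passes through the gates
$$x_0=\lambda\mu,\qquad x_{i+1}=\lambda\varphi(x_i)\ \ (0\le i<L),\qquad F=\varphi(x_L),$$
where $L=\lceil\log_2\lambda\rceil$. Multiplication by $\lambda$ and application of $\varphi$ are separate gates. Call the flag $F$ *raised* if $F\ge1/2$. If $x_i\ge4/\lambda$, then $x_{i+1}\ge\min(2x_i,\lambda/2)$. So $\mu\ge4/\lambda^2$ raises the flag.

The map $(F,F')\mapsto\varphi(2F+2F')$ returns a raised flag if either input is raised. A binary tree of these maps merges the $h$ flags at each position. There follow $\lceil\log_2T\rceil$ layers with one head each, numbered from 0. At position $i$, layer $l$ averages the flags at $i$ and $i-2^l$, omitting the latter if it does not exist, and applies $o\mapsto\varphi(4o)$. The logits of the tokens 1 and 0 are the final flag and zero.

Thus $\mu_{gs}\ge4/\lambda^2$ in any one block raises the final flag at each of the last $S$ steps. The logits ignore the generated tokens. All prompt values above the first layer are zero and reveal nothing.

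*Condition number.* By Cauchy's estimate on unit discs, the Taylor coefficients of $\varphi$ of positive degree at real points have magnitude at most $e$. So $K=10$. When all block means vanish, every $\varphi$ gate has derivative zero, and $\kappa\le\max(1+\lambda,9)<2\lambda$.

By continuity there is $\tau>0$, independent of $N$, such that $\kappa\le2\lambda$ and all final flags are at most $0.04$ whenever all $|\mu_{gs}|\le\tau$. Call such prompts *quiet*. Their condition number is at most $20\lambda=\Gamma$.

*Testing.* Under $P_0$, all signs are independent and fair. Under $P_{gs}$, those in block $(g,s)$ have mean $\nu=8/\lambda^2$. We use the same symbols for the induced laws of the decoder's transcript. Put $\delta'=\max(\delta,e^{-T/400})\le1/24$. Take $N$ so large that a $P_0$ prompt is quiet, and a $P_{gs}$ prompt has $\mu_{gs}\ge4/\lambda^2$, each with probability at least $1-\delta'$.

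Given the prompt, the dense tokens are independent. Each of the last $S$ equals 1 with probability at most $0.51$ on a quiet prompt, and at least $0.62$ if its flag is raised. Let $E$ be the event that more than $0.56S$ of them equal 1. Hoeffding's inequality and losslessness give $P_0(E)\le3\delta'$ and $P_{gs}(E^c)\le3\delta'$.

The inequality $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ (Bretagnolle and Huber, 1979) yields $\mathrm{KL}(P_0\|P_{gs})\ge\ln(1/(12\delta'))$. Let $Q_{gs}$ be the number of distinct first-layer values read in block $(g,s)$. By the chain rule,
$$\mathrm{KL}(P_0\|P_{gs})=-\tfrac12\ln(1-\nu^2)\,\mathbb E_0Q_{gs}\le\nu^2\,\mathbb E_0Q_{gs}.$$
Summing over the blocks,
$$\mathbb E_0\sum_{g,s}Q_{gs}\ge\frac{hS\lambda^4}{64}\ln\frac1{12\delta'}=\Omega\big(HT\Gamma^4\min\{T,\log(1/\delta)\}\big).$$
Prompts that are not quiet contribute at most $2hSn\,e^{-N\tau^2/2}$ to this expectation, which tends to zero as $N$ grows. For large $N$, some quiet prompt therefore attains half the bound. ∎

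### A.6 Proof of Theorem 3

*(ii)* Let $\sigma(z)=1/(1+e^{-z})$. Let $P_\nu$ be the law of the transcript when the values are independent signs of mean $\nu$. Since $\sigma$ is $1/4$-Lipschitz and $\mathbb E|\mu-\nu|\le n^{-1/2}\le\delta$, the decoder outputs the first token with probability within $5\delta/4$ of $\sigma(\max(\nu,0))$.

Take $\nu=60\delta\le1$ and $\bar P=(P_\nu+P_{-\nu})/2$. Since $\sigma(\nu)\ge1/2+\nu/5$,
$$\mathrm{TV}(P_0,\bar P)\ge\nu/10-3\delta=3\delta.$$
Suppose that a transcript reads $Q$ distinct entries, with values $v_1,\dots,v_Q$. By the inequality of arithmetic and geometric means,
$$\frac{d\bar P}{dP_0}=\frac12\prod_i(1+\nu v_i)+\frac12\prod_i(1-\nu v_i)\ge(1-\nu^2)^{Q/2}\ge1-Q\nu^2.$$
So $\mathrm{TV}(P_0,\bar P)=\mathbb E_0(1-d\bar P/dP_0)_+\le\nu^2\mathbb E_0Q$, and $\mathbb E_0Q\ge1/(1200\delta)$.

*(i)* The dense model returns the first token exactly when $Z\le\mu$, where the difference $Z$ of the two Gumbel variables is logistic. Given a decoder for (i), draw the noise and run it. Return the first token if the decoder does or if $Z\le0$. Except with probability $\delta$, this is the event $Z\le\max(\mu,0)$. We obtain a decoder for (ii) with the same reads. ∎

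### A.7 Proof of Theorem 4

*The index.* Draw independent $E_i\sim\mathrm{Exp}(1)$ for the prompt keys. Take a binary tree of depth $h=\lceil\log_2n\rceil$ on the prompt positions, with fewer than $2n$ nodes. At each node $X$, index the vectors $(k_i,-\ln E_i)$ for $i\in X$. Put
$$p'=\frac\delta{6HTn},\qquad\gamma=\frac1{4(h+1)},\qquad R=\lceil3\gamma^{-2}\ln(4n/p')\rceil.$$

*Estimating normalizers.* Fix a query independent of the $E_i$. Write $w_i$ for the unnormalized attention weights and $D_X=\sum_{i\in X}w_i$. View $E_i/w_i$ as the first arrival of a Poisson process of rate $w_i$. A top-$R$ query with $(q,1)$ returns the $R$ processes in $X$ that start earliest, or all of them if $|X|<R$. These contain the first $R$ arrivals of the merged process.

Continue the returned processes with fresh exponential increments. Let $\tau_X$ be the time of the $R$th arrival, and put $\hat D_X=R/\tau_X$. Then $D_X\tau_X\sim\mathrm{Gamma}(R,1)$, and the Chernoff bound gives
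$$\Pr[|\ln(\hat D_X/D_X)|>\gamma]\le2e^{-R\gamma^2/3}.$$
With probability at least $1-p'$, all estimates are within a factor $e^\gamma$, in which case we call them *good*. Within one draw, each estimate is computed when first needed and then kept.

*One draw.* Add a root whose children are the prompt tree and the individual live positions, whose weights are known exactly. Let $D$ be the total weight, and let $\hat D$ be the sum of the estimates at the root's children. Descend by choosing children in proportion to their estimates. Let $\psi_i$ be the product of the probabilities used to reach leaf $i$. Accept $i$ with probability $\min\{1,w_i/(e\psi_i\hat D)\}$. After $\lceil4\ln(1/p')\rceil$ rejections, return an arbitrary position.

If the estimates are good, then $\psi_i/a_i\ge e^{-2\gamma(h+1)}=e^{-1/2}$ and $D/\hat D\le e^{1/4}$. So the minimum equals its second argument. A trial then returns $i$ with probability $w_i/(e\hat D)$, and succeeds with probability $D/(e\hat D)>1/4$. All trials fail with probability at most $p'$. Given success, the result has law exactly $a$, whatever the $E_i$ are. Each trial makes at most $2h+1$ index queries.

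*Closed loop.* Run the decoder of Theorem 1 with true draws, independently of the $E_i$. For each of its draws, generate the estimates and the indicator of success. As long as the estimates are good and a trial succeeds, the indexed draw can be taken equal to the true one.

The queries of this ideal execution are independent of the $E_i$, so each draw breaks the coupling with probability at most $2p'$. By the fallback rule, the ideal execution makes at most $2HTn$ draws in stored calls, and at most $HTn$ expected draws in audits. A union bound gives a total of at most $6HTnp'=\delta$. ∎

### A.8 Proof of Proposition 1

Fix $G=\Gamma_+$, and omit the test and the fallback. Use $\hat A=A(\hat x)$ and $\hat\kappa=\max_us_u$, and let the audit return 0 when $r=1$. The $s_u$ are computed during the forward pass, with running maxima over positions.

We replace the choice of $w$ by a backward random walk (Forsythe and Leibler, 1950), started at $u$ with weight $\omega=1$. At gate $w$, the walk stops with probability $1/s_w$. The remaining probability is used as follows.

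- At an ordinary gate, move to $w'$ with probability $|\hat A_{ww'}|s_{w'}/s_w$, and multiply $\omega$ by the sign of $\hat A_{ww'}$.
- At an attention gate, sample a term $c\Delta_{w'}$ of degree one by Lemma 1. Move to $w'$, and multiply $\omega$ by $cs_{w'}/(s_w-1)\in[-1,1]$.

Let $W$ be the gate at which the walk stops. Induction on $u$, using $\hat J=\mathrm{Id}+\hat A\hat J$, gives $\mathbb E[s_u\omega\mathbf 1_{W=w}]=\hat J_{uw}$. Since $|s_u\omega|\le\hat\kappa$, we have $\|\hat J\|\le\hat\kappa$.

In the audit, use $W$ as the chosen gate and $s_u\omega$ in place of $\operatorname{sign}(\hat J_{uw})\hat\kappa$. The inequalities (4) hold because $\hat\kappa\hat K\le G$. The proof of Lemma 2 then applies with the linear terms of $R$ and $\bar R$ deleted, and losslessness follows as in Appendix A.4. A walk meets each attention layer at most once, so it adds at most $2H$ draws. Each token thus takes $2Hm$ draws in the forward pass and $O(m+H)$ expected draws in audits. ∎
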